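# Limit laws for sequential quasi-Monte Carlo filtering and smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber and Chopin proved that sequential quasi-Monte Carlo (SQMC) filters and smoothers are consistent. We study the asymptotic law of the error. We consider smooth, positive, non-degenerate models on the unit cube in dimension $d\ge2$, and the unmodified algorithm run with $N$ Sobol' points under nested uniform scrambling. For a fixed horizon, the errors of the filter, of the plug-in and marginal backward smoothers, and of the log-likelihood, multiplied by $N^{1/2+1/d}$, are asymptotically Gaussian with a *random* variance. When the influence function has an interaction between ancestor and innovation, this variance remains random in the limit, and no deterministic normalisation gives a central limit theorem. A short backward pass nevertheless estimates the random variance from a single run, which yields asymptotically exact confidence intervals under the same condition. For uniformly regular models and horizons $T=O(N^{1+2/d})$, we also prove a log-normal limit for the likelihood estimate. As a preliminary step, we show that SQMC particles are locally Poisson after the first transition.

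## 1 Introduction

Inference in state-space models requires filtering distributions, smoothing distributions and likelihoods, which are usually approximated by particle methods. The errors of these methods are well understood. There are central limit theorems (CLTs) for filtering (Del Moral and Guionnet, 1999; Chopin, 2004) and for backward smoothing (Del Moral et al., 2010; Douc et al., 2011). The variance of a filter can be estimated from one run (Chan and Lai, 2013; Lee and Whiteley, 2018). Over long horizons the likelihood estimate is log-normal (Bérard et al., 2014), which is the basis for tuning particle MCMC.

SQMC (Gerber and Chopin, 2015a) sorts the particles along the Hilbert curve and moves them with a low-discrepancy point set. With constant potentials it is a version of Array-RQMC (L'Ecuyer et al., 2008). Its mean square error is $o(N^{-1})$, and Gerber and Chopin (2015b) proved the consistency of the associated smoothers. Later work has given error bounds. Li et al. (2022), improving on Gerber et al. (2019), bound the variance of Hilbert-ordered stratified resampling by $O(N^{-1-2/d})$. They also obtain the mean square error $O(N^{-1-4/\{d(d+4)\}})$ for SQMC with a specially designed point set. Gerber (2025) gives a time-uniform bound in a scalar Gaussian model, and Du et al. (2026) give rates for Array-RQMC Metropolis–Hastings.

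We know of no limit law for SQMC, and of no way to assess its error from one run. It is natural to expect a CLT, since one holds for scrambled $(0,m,s)$-nets with smooth integrands (Loh, 2003), for scrambled geometric nets (Basu and Mukherjee, 2017), and for sampling along the Hilbert curve (He and Zhu, 2019).

This paper shows that the expected CLT is false and provides a replacement. We work with smooth positive models on $[0,1)^d$, $d\ge2$, under two non-degeneracy assumptions, and with a class of scrambled digital nets that contains the Sobol' nets.

1. At the scale $N^{-1/2-1/d}$, the error is a Gaussian scale mixture whose variance we identify (Theorem 2).
2. Under an interaction condition, the mixture is non-trivial for *every* sequence of nets in the class (Theorem 3). For bootstrap filters, the condition fails only if the error is $o(N^{-1/2-1/d})$.
3. Under the same condition, the error divided by a single-run standard error is asymptotically $\mathcal N(0,1)$ (Theorem 4).
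4. For uniformly regular models and $T=O(N^{1+2/d})$, the likelihood estimate is asymptotically log-normal (Theorem 5).

The main difficulty is that the leading error term depends on the particles at the scale of their spacing. It also depends on the fractional parts of their cumulative weights. The second obstacle already arises for ordinary stratified resampling, where Flenghi and Jourdain (2023) overcome it for one step from an IID sample and treat later steps under a conjecture. We handle both by proving that the particles are locally Poisson (Theorem 1).

Section 2 introduces the setting and Section 3 contains preliminary results. Section 4 gives the limit law, Section 5 the variance estimator and Section 6 the long-horizon result. Section 7 concludes. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Model and related notations

Let $\mathcal X=[0,1)^d$ with $d\ge2$, and let $T\ge1$. *Smooth* means $C^\infty$ up to the boundary. Given transition densities $m_t$ and potentials $G_t$, the smoothing distribution is
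$$
\widetilde{\mathbb Q}_t(dx_{0:t})=\frac1{Z_t}\,m_0(x_0)G_0(x_0)\prod_{s=1}^t m_s(x_{s-1},x_s)G_s(x_{s-1},x_s)\,dx_{0:t}.
$$
Its last marginal $\mathbb Q_t$ is the filtering distribution. Put $w_t=G_tZ_{t-1}/Z_t$, with $Z_{-1}=1$.

Let $F_t(x,\cdot)$ be the Rosenblatt transform of $m_t(x,\cdot)$. Thus $F_{t,i}(x,y)$ is the conditional distribution function of $y_i$ given $x$ and $y_{1:i-1}$. Its inverse is $\Gamma_t(x,\cdot)$. At $t=0$ the argument $x$ is absent. We assume the following.

- **(H1)** Each $m_t$ and $G_t$ is smooth and strictly positive on the closed cube.
- **(H2)** For $1\le t<T$ and almost every $y$, there is an $i$ such that all level sets of $x\mapsto F_{t,i}(x,y)$ are Lebesgue-null.
- **(H3)** For $1\le t<T$, either $G_t$ is constant or all its level sets are Lebesgue-null.

For real-analytic models, (H3) is automatic and (H2) only says that $m_t(x,\cdot)$ depends on $x$. The letters $c,C$ denote positive constants that do not depend on $N$.

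### 2.2 Scrambled nets

Let $N=2^M$. A $(\tau,M,s)$-net in base 2 is a set of $N$ points in $[0,1)^s$ with exactly $2^\tau$ points in each dyadic box of volume $2^\tau/N$. It is *digital* if the binary digits of its points are linear functions of an index in $\mathbb F_2^M$.

A nested uniform scramble of one coordinate attaches an independent fair sign $\epsilon_J$ to each dyadic interval $J$. We say that $J$ and $\epsilon_J$ have *generation* $j$ if $|J|=2^{1-j}$. A number is scrambled digit by digit. If its first $j-1$ scrambled digits place it in $J$, its $j$th digit is flipped when $\epsilon_J=-1$. Coordinates are scrambled independently.

- **(P)** The point sets $v_0^{1:N}\subset[0,1)^d$ and $(u_t^n,v_t^n)_{n\le N}\subset[0,1)^{1+d}$, $t\ge1$, are independent nested uniform scrambles of digital nets in base 2, with $\tau$ fixed. In each net, the first coordinate visits every dyadic interval of length $1/N$, and no dyadic box of volume $2^{-\tau}/N$ contains two points.

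The first $2^M$ points of a Sobol' sequence satisfy (P). For the last requirement, recall that this is a $(0,\mathbf e,s)$-sequence, where the $e_i$ are the degrees of its polynomials (Tezuka, 2013). That is, a dyadic box with sides $2^{-j_i}$, where $e_i$ divides $j_i$, contains exactly one of the first $2^{\sum j_i}$ points. With $\tau=\sum(e_i-1)$, every dyadic box of volume $2^{-\tau}/N$ lies in such a box with $\sum j_i\ge M$.

We write $\sigma_t$ for the scramble of $u_t$ and $\pi_t$ for that of $v_t$. Let $\mathcal F_t$ be generated by all the scrambles up to time $t$.

Let $E_j$ average over dyadic intervals of length $2^{-j}$. Put $D_0=E_0$ and $D_j=E_j-E_{j-1}$, and let $D_{\mathbf j}=\bigotimes_iD_{j_i}$ and $|\mathbf j|=\sum_i j_i$. By Owen (1997, 1998), the average $\hat\phi$ of $\phi\in L^2$ over a scrambled net is unbiased, and
$$
\operatorname{Var}\hat\phi\le \frac{2^\tau3^s}{N}\sum_{|\mathbf j|>M-\tau}\|D_{\mathbf j}\phi\|_2^2\le\frac CN\|\phi\|_2^2. \tag{1}
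$$

### 2.3 The Hilbert curve and SQMC

The Hilbert curve $H:[0,1]\to[0,1]^d$ is Hölder with exponent $1/d$. Its right inverse $h$ preserves measure and, up to null sets, maps dyadic cubes onto dyadic intervals.

For $\widehat{\mathbb Q}^N_t=\sum_nW_t^n\delta_{x_t^n}$, let $X_t:[0,1)\to\mathcal X$ be the step function that lists the particles by increasing value of $h$, giving $x_t^n$ an interval of length $W_t^n$. SQMC sets $x_0^n=\Gamma_0(v_0^n)$ and $W_0^n\propto G_0(x_0^n)$, and then
$$
\hat x_{t-1}^n=X_{t-1}(u_t^n),\qquad x_t^n=\Gamma_t(\hat x_{t-1}^n,v_t^n),\qquad W_t^n\propto G_t(\hat x_{t-1}^n,x_t^n).
$$
The likelihood estimate is $Z_T^N=\prod_{t=0}^TN^{-1}\sum_nG_t(\hat x_{t-1}^n,x_t^n)$. The error committed at step $t$ on a function $f(x,v)$ is
$$
\Delta_t(f)=\frac1N\sum_{n}f(X_{t-1}(u_t^n),v_t^n)-\iint f(X_{t-1}(u),v)\,du\,dv .
$$
At $t=0$, $f$ depends on $v$ only. Throughout, $\rho_N=N^{-1/2-1/d}$.

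## 3 Preliminary results

### 3.1 Backward decomposition and linearisation

The backward decomposition reads
$$
\widetilde{\mathbb Q}_T(dx_{0:T})=\prod_{t=1}^T\tilde G_t(x_{t-1},x_t)\prod_{t=0}^T\mathbb Q_t(dx_t),\qquad
\tilde G_t(x,y)=\frac{(m_tG_t)(x,y)}{\int (m_tG_t)(x',y)\,\mathbb Q_{t-1}(dx')} .
$$
Replacing every $\mathbb Q_t$ by $\widehat{\mathbb Q}_t^N$ gives the plug-in smoother $\widetilde{\mathbb Q}_T^N$ of Gerber and Chopin (2015b). Its marginals are the output of marginal backward smoothing, and its last marginal is the filter. We treat two cases together.

- *Smoothing:* $\theta=\widetilde{\mathbb Q}_T(\varphi)$ and $\theta^N=\widetilde{\mathbb Q}^N_T(\varphi)$, for a smooth $\varphi$ on $\mathcal X^{T+1}$. Put $\bar\varphi=\varphi-\theta$.
- *Likelihood:* $\theta=\log Z_T$ and $\theta^N=\log Z_T^N$. Put $\bar\varphi=1$.

The *influence functions* $f_t$ are defined by
$$
\alpha_t(x_t)=\int\bar\varphi\prod_{s=1}^T\tilde G_s\prod_{s\ne t}\mathbb Q_s(dx_s),\qquad
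f_t(x,v)=w_t(x,y)\,\alpha_t(y)\quad\text{at } y=\Gamma_t(x,v). \tag{2}
$$
The next result is the SQMC form of the usual first-order expansion (cf. Del Moral et al., 2010).

**Proposition 1.** *Under (H1) and (P), $\theta^N-\theta=\sum_{t=1}^T\Delta_t(f_t)+o(\rho_N)$ in $L^2$. Moreover $\widehat{\mathbb Q}_t^N\to\mathbb Q_t$ weakly and $Z_t^N\to Z_t$, uniformly over the scrambles.*

### 3.2 The particles are locally Poisson

Let $A$ be a dyadic cube of volume $K/N$, with Hilbert interval $[h_0,h_0+K/N]$. A particle $x_t^n\in A$ has local position $z^n=N\{h(x_t^n)-h_0\}\in[0,K]$.

**Theorem 1.** *Assume (H1), (H2) and (P), and let $1\le t<T$. Let $y$ be as in (H2), and let $A_N\ni y$ be dyadic cubes of volume $K/N$, with $K$ fixed. Then*
$$
\sum_{n:\,x_t^n\in A_N}\delta_{(z^n,\hat x^n_{t-1})}
$$
*converges in law to a Poisson process on $[0,K]\times[0,1]^d$ with intensity $dz\,m_t(x,y)\,\mathbb Q_{t-1}(dx)$.*

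So the particles, though balanced at large scales, look like an IID sample at the scale of their spacing. We use this to control
$$
S_{t,r}(g)=N^{2/d}\,\|(1-E_{M-r})(g\circ X_t)\|_2^2,\qquad 0\le r\le M,
$$
which is the rescaled variance of $g$ within Hilbert strata of mass $2^r/N$.

**Proposition 2.** *Assume (H1)–(H3) and (P). For $1\le t<T$ and fixed $r$,*
$$
\sup_{\operatorname{Lip}(g)\le1}\mathbb E\,|S_{t,r}(g)-\mathbb E S_{t,r}(g)|\to0 .
$$

Accordingly, put $\bar S_{t,r}=\mathbb E S_{t,r}$ for $t\ge1$, and $\bar S_{0,r}=S_{0,r}$. The quadratic forms
$$
B_{t,r}=2^{r+1}(\bar S_{t,r+1}-\bar S_{t,r})
$$
are non-negative.

## 4 The limit law of SQMC estimates

### 4.1 A Gaussian scale mixture

Fix $t\ge1$. Index the unscrambled points by the first $M$ digits $a\in\mathbb F_2^M$ of their first coordinate, and let $b(a)\in[0,1)^d$ be their other coordinates.

For $k\in\{0,1,\dots\}^d$, let $\mathrm{wal}_k$ be the Walsh function of frequency $k$. Its *level* $\kappa(k)$ is the vector of bit lengths of the $k_i$, and we write $|k|=|\kappa(k)|$. Since the net is digital,
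$$
\mathrm{wal}_k(b(a))=(-1)^{\langle\chi(k),a\rangle},
$$
where $\chi(k)\in\mathbb F_2^M$ is linear in $k$ for digitwise addition $\oplus$. Let $r(k)$ be the number of trailing zeros of $\chi(k)$. Define
$$
g_k(x)=\int f(x,\pi_t(b))\,\mathrm{wal}_k(b)\,db,
$$
$$
V_t(f)=\int\bar S_{t-1,0}(f(\cdot,v))\,dv+\sum_{0<|k|\le M-\tau}B_{t-1,r(k)}(g_k). \tag{3}
$$
Finally let $V^N=\sum_{t=1}^TV_t(f_t)$. This variable is measurable with respect to
$$
\mathcal M=\sigma(\mathcal F_0,\pi_1,\dots,\pi_T),
$$
which contains the initial particles and the scrambles of the mutation coordinates.

**Theorem 2.** *Assume (H1)–(H3) and (P). Then $(V^N)$ is uniformly integrable, and for every $\beta\in\mathbb R$,*
$$
\mathbb E\big[e^{\mathrm i\beta(\theta^N-\theta)/\rho_N}\,\big|\,\mathcal M\big]-e^{-\beta^2V^N/2}\to0\quad\text{in }L^1 .
$$
*Moreover $\mathbb E(\theta^N-\theta)^2=\rho_N^2\{\mathbb EV^N+o(1)\}$.*

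The law of $V^N$ involves the generating matrices, which change with $N$, so we do not claim that it converges.

### 4.2 Failure of the central limit theorem

The interaction condition is the following.

- **(H4)** For some $t\in1{:}T$, $f_t(x,v)$ is not the sum of a function of $x$ and a function of $v$.

**Theorem 3.** *Assume (H1)–(H4) and (P). Every subsequence has a further subsequence along which*
$$
\big((\theta^N-\theta)/\rho_N,\;V^N\big)\Rightarrow(\sqrt V\,\xi,\;V),
$$
*where $\xi\sim\mathcal N(0,1)$ is independent of $V$, $V>0$ almost surely, and $V$ is not constant. Consequently, for any constants $a_N$ and $b_N>0$, $(\theta^N-a_N)/b_N$ does not converge to $\mathcal N(0,1)$ along any subsequence.*

The reason can be read from (3). The error is a sum of many small terms, but they all share the first few generations of $\pi_t$. These signs distribute the energy of $f_t$ among the frequencies of each level, and different frequencies carry different weights $B_{t-1,r(k)}$. The levels contribute geometrically decreasing amounts, so this randomness does not average out.

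Condition (H4) is sharp for bootstrap filters, in which $G_t$ depends only on $x_t$. Indeed $\Gamma_t(x,0)=0$, so $f_t(x,0)$ does not depend on $x$. An additive $f_t$ then does not depend on $x$ at all, and $V_t(f_t)=0$. Hence, under (H1)–(H3) and (P), *the error of a bootstrap SQMC estimate is either $o(\rho_N)$ or asymptotically non-Gaussian*.

All the assumptions on the model hold, for example, when
$$
m_0=1,\qquad m_t(x,y)=1+\tfrac12(2x_1-1)(2y_1-1),\qquad G_t(y)=e^{y_1},
$$
and $\varphi$ is the first coordinate of $x_T$.

## 5 Confidence intervals from a single run

By Theorem 3, a fixed number of independent SQMC runs do not form an asymptotically Gaussian sample. We now estimate the realised variance $V^N$ of the run at hand.

> **Algorithm 1 (single-run standard error).** The input is one SQMC run and an integer $n_N\le N$.
>
> 1. For each $t$, let $\nu_t$ be the empirical measure of $n_N$ independent draws from $\widehat{\mathbb Q}_t^N$.
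> 2. Define $\hat f_t$ by (2), replacing $\mathbb Q_s$ by $\nu_s$ (also inside the $\tilde G_s$), $Z_s$ by $Z_s^N$, and $\theta$ by $\theta^N$.
> 3. For $t\ge1$, redraw the signs of $\sigma_t$ of generation greater than $\lfloor M/2\rfloor$. Let $\check u_t^n$ be the resulting first coordinates.
> 4. Return $\hat s_N^2=\sum_{t=1}^T\Lambda_t(\hat f_t)^2$, where
> $$\Lambda_t(f)^2=\frac1{2N^2}\sum_J\Big(\sum_{n:\,u_t^n\in J}\big\{f(X_{t-1}(u_t^n),v_t^n)-f(X_{t-1}(\check u_t^n),v_t^n)\big\}\Big)^2$$
> and $J$ ranges over the dyadic intervals of length $2^{-\lfloor M/2\rfloor}$.

**Theorem 4.** *Assume (H1)–(H3) and (P), and let $n_N\to\infty$ at any speed. Then $\hat s_N^2/\rho_N^2-V^N\to0$ in probability. If (H4) also holds, then*
$$
(\theta^N-\theta)/\hat s_N\Rightarrow\mathcal N(0,1).
$$

For the likelihood, and for additive functions $\varphi=\sum_t\varphi_t(x_{t-1},x_t)$, step 2 is a forward-backward recursion on $n_N$ points. Each evaluation of $\hat f_t$ then costs $O(n_N)$. With $n_N=M$, Algorithm 1 costs $O(TN\log N)$, the same order as the forward pass.

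Theorem 2 also suggests an alternative. Runs that *share* $\mathcal M$ and use independent $\sigma_t$ are conditionally IID and asymptotically Gaussian. Under the assumptions of Theorem 3, Student's interval based on a fixed number of such runs is therefore asymptotically exact.

## 6 Long horizons

When $T$ grows, the random variances of the individual steps average out.

**Theorem 5.** *Assume (P), and (H1) at time $0$. Suppose that the pairs $(m_t,G_t)$, $t\ge1$, lie in a set $\mathcal K$ that is compact in the $C^\infty$ topology. Suppose also that every pair in $\mathcal K$ satisfies (H1) and (H2) and has a potential with null level sets. Let $2\le T=T_N=O(N^{1+2/d})$, and put $\Sigma_N^2=\sum_{t=1}^T\mathbb E\Delta_t(f_t)^2$, with $f_t$ as in the likelihood case.*

1. *We have $\Sigma_N^2\le CT\rho_N^2$, and the Lévy distance between the law of $\log(Z_T^N/Z_T)$ and $\mathcal N(-\Sigma_N^2/2,\Sigma_N^2)$ tends to zero.*
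2. *Suppose in addition that, for every pair in $\mathcal K$, $G$ depends only on the current state and $G(\Gamma(x,v))$ depends on $x$. Then $\Sigma_N^2\ge cT\rho_N^2$ for large $N$.*

In the setting of part 2, the log-likelihood noise is thus of order one when $N\asymp T^{d/(d+2)}$. The corresponding scaling for a standard particle filter is $N\asymp T$.

## 7 Conclusion

For smooth non-degenerate models in dimension at least two, the error of SQMC is a Gaussian scale mixture. Under (H4) it is not asymptotically Gaussian, but it becomes so after studentisation by a standard error computed from the same run.

The results do not cover $d=1$, unbounded state spaces, or random linear scrambling. They also do not cover the additional error made when trajectories are drawn from $\widetilde{\mathbb Q}_T^N$ with a $(T+1)$-dimensional QMC point set. They are asymptotic, and the finite-sample coverage of Algorithm 1 remains to be studied.

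## A Proofs

### A.1 Basic bounds

By (H1), $F_t$ and $\Gamma_t$ are smooth and $c\le NW_t^n\le C$. Almost surely no particle lies on the boundary of a dyadic cube. For $t\ge1$, unbiasedness and (1) show that the number $n(A)$ of time-$t$ particles in a set $A$ satisfies
$$
cN|A|\le\mathbb E[n(A)\mid\mathcal F_{t-1}]\le CN|A|,\qquad\operatorname{Var}(n(A)\mid\mathcal F_{t-1})\le CN|A|. \tag{4}
$$

Let $X$ be one of the $X_t$. For an interval $I$, let $\delta_I$ be the diameter of $h(X(I))$. Since $h\circ X$ is monotone, the Hölder property and Jensen's inequality give, for $n$ disjoint intervals $I$ in an interval $J$,
$$
\operatorname{diam}X(I)\le C\delta_I^{1/d},\qquad\sum_I\delta_I^{2/d}\le n^{1-2/d}\delta_J^{2/d}. \tag{5}
$$
As in Li et al. (2022), it follows that
$$
S_{t,r}(g)\le C2^{2r/d}\operatorname{Lip}(g)^2,\qquad B_{t,r}(g)\le C2^{(1+2/d)r}\operatorname{Lip}(g)^2. \tag{6}
$$

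Write $f^L$ for the average of $f(x,\cdot)$ over dyadic cubes of side $2^{-L}$, and put $p=3d+2$.

**Lemma 1.** *Assume (H1) and (P).*

1. *If $\|f\|_{C^{d+1}}\le1$, then $\mathbb E\Delta_0(f)^2\le CN^{-3}M^{d-1}$, and for $t\ge1$,*
$$\mathbb E[\Delta_t(f)^2\mid\mathcal F_{t-1}]\le C\rho_N^2,\qquad\mathbb E[\Delta_t(f-f^L)^2\mid\mathcal F_{t-1}]\le C2^{-L}\rho_N^2.$$
2. *$|\Delta_t(f)|\le CN^{-1/(2d)}\|f\|_{C^1}$.*
3. *Let $\Lambda$ be a random seminorm with $\Lambda(f)\le C\|f\|_\infty$ and $\mathbb E\Lambda(f)^2\le C\rho_N^2\|f\|^2_{C^{d+1}}$. Then $\mathbb E\sup_{\|f\|_{C^p}\le1}\Lambda(f)^2\le C\rho_N^2$.*
4. *The number $n_A$ of points $(u_t^n,v_t^n)$ in a Borel set $A$ satisfies $\mathbb E\,n_A(n_A-1)\le C(N|A|)^2$.*

*Proof.* 1. Let $D_\kappa$ act on $v$. Each non-zero $\kappa_i$ takes a difference at scale $2^{-\kappa_i}$, so $\|D_\kappa f(\cdot,v)\|_{C^1}\le C2^{-|\kappa|}$. By (5),
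$$
\|D_jD_\kappa f(X(\cdot),\cdot)\|_2^2\le C2^{-2j/d}4^{-|\kappa|}.
$$
Summing over $j>M-\tau-|\kappa|$ in (1), the level $\kappa$ contributes at most $C\rho_N^22^{-(2-2/d)|\kappa|}$. These bounds are summable, and $f-f^L$ contains only the levels with $\max_i\kappa_i>L$. At $t=0$, (1) gives the bound $CN^{-1}\sum_{|\kappa|>M-\tau}4^{-|\kappa|}$.

2\. Use dyadic boxes with side $2^{-\lfloor(M-\tau)/2\rfloor}$ in $u$ and $2^{-\lfloor(M-\tau)/(2d)\rfloor}$ in each $v_i$. Each holds its exact share of points. The error is at most the mean oscillation over these boxes, which (5) bounds as claimed.

3\. Extend $f$ to a periodic $C^p$ function on a larger cube. Its Fourier coefficients are $O((1+|n|)^{-p})$, $n\in\mathbb Z^{2d}$. Apply Minkowski's inequality, noting that $\sum_n(1+|n|)^{d+1-p}<\infty$.

4\. Say that two points have pattern $\mathbf j$ if their $i$th coordinates share exactly $j_i$ leading digits. A scrambled pair is uniform on the set of pairs with its pattern (cf. Wiart et al., 2019), and this set has measure $2^{-|\mathbf j|-d-1}$. By (P), only patterns with $|\mathbf j|<M+\tau$ occur. Each occurs for at most $N\max(N2^{-|\mathbf j|},2^\tau)\le4^\tau N^22^{-|\mathbf j|}$ ordered pairs. So the pair densities sum to at most $CN^2$. ∎

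### A.2 Linearisation: Proof of Proposition 1

Let $\|\cdot\|_*$ be the dual norm of $C^p$, and let $\mathcal D=\sum_{t=0}^T\|\Delta_t\|_*$. By Lemma 1, $\mathcal D\le CN^{-1/(2d)}$ and $\mathbb E\mathcal D^2\le C\rho_N^2$. Hence $\mathcal D^2=o(\rho_N)$ in $L^2$. The same holds for $\Delta_0(f_0)$.

Put $\Psi_t\psi(x,v)=w_t(x,y)\psi(y)$ at $y=\Gamma_t(x,v)$, and
$$
\mathcal L_t\psi(x)=\int\Psi_t\psi(x,v)\,dv=\int\tilde G_t(x,y)\psi(y)\,\mathbb Q_t(dy).
$$
Let $\ell_t=N^{-1}\sum_nw_t(\hat x^n_{t-1},x_t^n)\ge c$, so that $Z_T^N/Z_T=\prod_t\ell_t$. By definition,
$$
\ell_t\,\widehat{\mathbb Q}_t^N(\psi)=\widehat{\mathbb Q}_{t-1}^N(\mathcal L_t\psi)+\Delta_t(\Psi_t\psi), \tag{7}
$$
where the first term on the right is $\mathbb Q_0(\psi)$ if $t=0$.

Let $e_t=\widehat{\mathbb Q}^N_t-\mathbb Q_t$ and $e_{-1}=0$. Since $\mathbb Q_{t-1}\mathcal L_t=\mathbb Q_t$, induction in (7) gives $\|e_t\|_*+|\ell_t-1|\le C\mathcal D$. This proves the second assertion. It also gives, for smooth $\psi$,
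$$
e_t(\psi)-e_{t-1}(\mathcal L_t\psi)+\mathbb Q_t(\psi)\log\ell_t=\Delta_t(\Psi_t\psi)+O(\mathcal D^2). \tag{8}
$$

In the likelihood case, $\mathbb Q_t(\alpha_t)=1$, $\mathcal L_t\alpha_t=\alpha_{t-1}$ and $\alpha_T=1$. Summing (8) with $\psi=\alpha_t$ proves the claim.

In the smoothing case, the plug-in version of $\tilde G_t$ is $\tilde G_t(x,y)/\{1+\eta_t(y)\}$, where $\eta_t(y)=e_{t-1}(\tilde G_t(\cdot,y))$. We have $1+\eta_t\ge c$, and every $C^q$ norm of $\eta_t$ is $O(\mathcal D)$. Expand $\widetilde{\mathbb Q}_T^N(\bar\varphi)$ in the $e_t$ and $\eta_t$. All integrands are smooth, so terms with two or more such factors are $O(\mathcal D^2)$. The linear terms are $e_t(\alpha_t)$ and $-\mathbb Q_t(\eta_t\alpha_t)=-e_{t-1}(\mathcal L_t\alpha_t)$. As $\mathbb Q_t(\alpha_t)=0$, (8) completes the proof. ∎

### A.3 Local Poisson limit: Proof of Theorem 1

We condition on $\mathcal F_{t-1}$. By Proposition 1, the estimates below are uniform in the past. Let $\psi\ge0$ be continuous and put $\psi^n=\psi(z^n,\hat x_{t-1}^n)\mathbf 1\{x_t^n\in A_N\}$. We must show that $\mathbb Ee^{-\sum_n\psi^n}\to e^{-\Upsilon}$, where
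$$
\Upsilon=\iint(1-e^{-\psi(z,x)})\,dz\,m_t(x,y)\,\mathbb Q_{t-1}(dx).
$$

Let $i$ be the coordinate given by (H2). For each dyadic interval $J$ of length $2^{-L}$, consider the group of points with $v_{t,i}^n\in J$. Let $n_J$ be the number of them with $x_t^n\in A_N$. With sums over the group, put
$$
U_J=\sum(1-e^{-\psi^n}),\qquad P_J=1-e^{-\sum\psi^n}.
$$
Then $0\le U_J-P_J\le n_J(n_J-1)$. By unbiasedness, $\sum_J\mathbb EU_J\to\Upsilon$ and $\sum_J\mathbb En_J\le C$. Also
$$
\limsup_N\max_J\mathbb En_J\le\eta_L:=C\max_J\mathbb Q_{t-1}\{x:F_{t,i}(x,y)\in\bar J\},
$$
and $\eta_L\to0$ by (H2). Lemma 1(4) now gives $\sum_J\mathbb E(U_J-P_J)\le C\eta_L+o(1)$.

Let $\mathcal G$ contain the time-$t$ scrambles of all coordinates other than $v_i$, and the first $L$ generations of the scramble of $v_i$. Given $\mathcal G$ the groups are independent, so
$$
\mathbb Ee^{-\sum_n\psi^n}=\mathbb E\prod_J\big(1-\mathbb E[P_J\mid\mathcal G]\big).
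$$

Next, $\mathbb E[U_J\mid\mathcal G]=\sum_n\phi_J(u_t^n,v_t^n)$, where $\phi_J$ is obtained by averaging the summand of $U_J$ over $v_i\in J$. With the other coordinates fixed, the values of $v_i$ that lead to $A_N$ form a set of diameter at most $CN^{-1/d}$. Hence $0\le\phi_J\le C2^LN^{-1/d}$, while $N\int\phi_J\le C$. By (1), the variance of $\mathbb E[U_J\mid\mathcal G]$ is at most $CN\int\phi_J^2\to0$. Therefore
$$
\mathbb Ee^{-\sum_n\psi^n}=\prod_J(1-\mathbb EU_J)+O(\eta_L)+o(1)=e^{-\Upsilon}+O(\eta_L)+o(1).
$$
Let $L\to\infty$. ∎

### A.4 Concentration of the stratum variances: Proof of Proposition 2

Let $g$ depend on $N$, with $\operatorname{Lip}(g)\le1$. It suffices to approximate $S=S_{t,r}(g)$ in $L^1$, to any accuracy, by a deterministic sequence. We may fix $M$ modulo $d$. Constants may depend on $r$.

Rescale $u$ by $N$, so that particle $n$ occupies an interval of length $NW_t^n$ and the strata have length $2^r$. With $Y(u)=X_t(u/N)$,
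$$
S=N^{2/d-1}\sum_{\text{strata }I}\int_I\big(g\circ Y-\operatorname{mean}_I(g\circ Y)\big)^2.
$$
Divide $\mathcal X$ into dyadic cubes of volume $K/N$, called cells, listed in Hilbert order. Let cell $i$ contain $n_i$ particles of total rescaled weight $\mu_i$, and put $\vartheta_i=\sum_{i'<i}\mu_{i'}$.

*Step 1: localisation.* Let $S'$ be defined like $S$, after cutting the strata at the points $\vartheta_i$. At most $N/K$ strata are cut, and by (5),
$$
0\le S-S'\le CN^{-1}\sum_{I\text{ cut}}(1+N\delta_I).
$$
Let $I^*$ be the interior of the convex hull of $Nh(Y(I))$. These intervals are disjoint and have length $N\delta_I$. Each contains the rescaled Hilbert indices of at most $C$ particles, since those particles have total weight at most $2^r$.

If $I$ is cut, then $I^*$ contains a multiple of $K$. So if $z$ lies in such an $I^*$, one of the two intervals joining $z$ to the adjacent multiples of $K$ contains at most $C$ particles. By (4) and Chebyshev's inequality, this has probability at most $\min\{1,C/\operatorname{dist}(z,K\mathbb Z)\}$. Integrating over $z\in[0,N]$ gives
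$$
\mathbb E(S-S')\le C(1+\log K)/K.
$$
We may therefore fix $K$ and study $S'$.

*Step 2: Fourier expansion.* We have $S'=(K/N)\sum_i\Phi_i(\vartheta_i)$, where $\Phi_i$ is a $2^r$-periodic function determined by the positions and weights in cell $i$. The oscillation of $N^{1/d}g$ on a cell is at most $CK^{1/d}$, so $\Phi_i\le C_Kn_i$. By (4), cells with $n_i>n_0$ contribute at most $C_K/n_0$ in mean.

A piece of stratum that overlaps the particles in lengths $o_1,o_2,\dots$ contributes a multiple of
$$
\sum_{n<n'}o_no_{n'}\{g(x_t^n)-g(x_t^{n'})\}^2\Big/\sum_no_n .
$$
Thus, on $\{n_i\le n_0\}$, $\Phi_i(\vartheta)$ is Lipschitz in $\vartheta$, in the weights and in the values $N^{1/d}g(x_t^n)$, with a constant depending only on $K$ and $n_0$. By Fejér's theorem it suffices to treat, for each $\omega\in2^{-r}\mathbb Z$, the average
$$
\frac KN\sum_i\phi_i\,e^{2\pi\mathrm i\omega\vartheta_i}, \tag{9}
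$$
where $\phi_i$ is the corresponding Fourier coefficient of $\Phi_i\mathbf 1\{n_i\le n_0\}$.

*Step 3: Poisson approximation.* Group the cells into dyadic cubes of $q$ cells each. If the group containing $y$ starts at cell $i_0(y)$, put
$$
J_N(y)=\frac1q\sum_{i=i_0}^{i_0+q-1}\phi_i\,e^{2\pi\mathrm i\omega(\vartheta_i-\vartheta_{i_0})}.
$$
Then (9) equals $\int e^{2\pi\mathrm i\omega\vartheta_{i_0(y)}}J_N(y)\,dy$.

In this group the rescaled weights are $w_t(\hat x^n_{t-1},y)+o(1)$. Up to $o(1)$ in probability, $J_N(y)$ is therefore a bounded function of the point process of Theorem 1. By the Hölder property, $N^{1/d}g$ is uniformly Hölder in the local position $z$. So, as $N$ varies, these functions are equicontinuous at every configuration whose positions are distinct and avoid $K\mathbb Z$.

By Theorem 1 and Skorokhod's representation, for almost every $y$ the first two moments of $J_N(y)$ can be computed, up to $o(1)$, under the Poisson law with weights $w_t(x,y)$. Under that law the cells are independent. There are two cases.

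- Suppose that $\omega=0$, or that $G_t$ is constant and $\omega\in\mathbb Z$. All the exponentials then equal one, and $\operatorname{Var}J_N(y)\le C/q+o(1)$.
- Otherwise, (H3) implies that for almost every $y$, under the Poisson law,
$$
\gamma(y):=|\mathbb Ee^{2\pi\mathrm i\omega\mu_i}|=\exp\Big(-K\int\{1-\cos2\pi\omega w_t(x,y)\}\,m_t(x,y)\,\mathbb Q_{t-1}(dx)\Big)<1.
$$
In the expansion of $|J_N(y)|^2$, integrate out the cells strictly between $i$ and $i'$. The $(i,i')$ term has mean $O(q^{-2}\gamma(y)^{i'-i-1})$ for $i<i'$. Hence $\lim_q\limsup_N\mathbb E|J_N(y)|^2=0$.

Integrate over $y$, using boundedness, and let $N\to\infty$ and then $q\to\infty$. In the first case (9) is close in $L^1$ to its mean, and in the second it is close to zero. ∎

### A.5 Mixed normality: Proof of Theorem 2

Fix $t\ge1$. Write $B_r=B_{t-1,r}$, and let $j(k)=M-r(k)$ be the position of the last non-zero entry of $\chi(k)$.

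For $k\ne0$, consider $(-1)^{\langle\chi(k),a\rangle}\mathrm{wal}_k(b)$ as a function on $[0,1)^{1+d}$. It has integral zero, equals one on the unscrambled net, and is constant on dyadic boxes of volume $2^{-j(k)-|k|}$. The net property forces $j(k)+|k|>M-\tau$. Hence
$$
\chi(k)\ne0\quad\text{and}\quad r(k)<|k|+\tau\qquad\text{for }0<|k|\le M-\tau. \tag{10}
$$
By reduction to echelon form, on the non-zero elements of an $n$-dimensional space of such frequencies, $r$ takes exactly $n$ values.

We also need the dependence of $g_k$ on $\pi_t$. Let $k$ have level $\kappa$ and support $\mathcal I=\{i:k_i\ne0\}$. Let $\mathrm{haar}_J$ equal $1$ on the left half of $J$, $-1$ on the right half and $0$ elsewhere. The substitution $v=\pi_t(b)$ gives
$$
g_k=\sum_{\mathbf J}c_{\mathbf J}\prod_{i\in\mathcal I}\epsilon^i_{J_i}\tilde\epsilon^i_{J_i},\qquad
c_{\mathbf J}(x)=\int f(x,v)\prod_{i\in\mathcal I}\mathrm{haar}_{J_i}(v_i)\,dv. \tag{11}
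$$
Here $J_i$ ranges over the intervals of generation $\kappa_i$, and the $\epsilon^i_J$ are the signs of coordinate $i$. The factor $\tilde\epsilon^i_J=\pm1$ depends only on $k_i$, on $J$, and on earlier generations of that coordinate.

**Lemma 2.** *For smooth $f$ and $0<|\kappa|\le M-\tau$,*
$$
\mathbb E\Big[\sum_{\kappa(k)=\kappa}B_{r(k)}(g_k)\,\Big|\,\mathcal F_0\Big]\le C2^{-(2-2/d)|\kappa|}.
$$

*Proof.* The sum (11) has at most $2^{|\kappa|}$ terms, with uncorrelated signs, and $\operatorname{Lip}(c_{\mathbf J})\le C4^{-|\kappa|}$. By (6), $B_r(g_k)$ has conditional mean at most $C2^{(1+2/d)r-3|\kappa|}$. The frequencies of level at most $\kappa$ with $r(k)\ge r$ form a linear space. By (10), its dimension is at most $|\kappa|+\tau-r$. Multiply by $2^{|\kappa|+\tau-r}$ and sum over $r<|\kappa|+\tau$. ∎

Replacing $f$ by $f^L$ keeps the $g_k$ with $k\in\{0,\dots,2^L-1\}^d$ and sets the others to zero. By Lemma 2 and (6),
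$$
\mathbb E|V_t(f)-V_t(f^L)|\le C2^{-L},\qquad V_t(f^L)\le C_L. \tag{12}
$$
This proves uniform integrability.

Now fix $L$ and put $R=dL+\tau$. Let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$, by $\mathcal M$, and by the first $M-R$ generations of $\sigma_t$.

**Lemma 3.** *For $M\ge R$ we have $\Delta_t(f^L)=\sum_I\xi_I$, where $I$ ranges over the dyadic intervals of length $2^R/N$. Given $\mathcal H_t$, the $\xi_I$ are independent and centred, and*
$$
|\xi_I|\le\bar\xi_I:=C_LN^{-1}\delta_I^{1/d}.
$$
*Moreover, $\rho_N^{-2}\operatorname{Var}(\Delta_t(f^L)\mid\mathcal H_t)$ equals the expression (3) for $V_t(f^L)$, with $\bar S$ replaced by $S$ throughout.*

*Proof.* Write $X=X_{t-1}$. The $2^R$ points with $u_t^n\in I$ put exactly $2^\tau$ values $v_t^n$ in each dyadic cube of side $2^{-L}$. So we may take
$$
\xi_I=\frac1N\sum_{u_t^n\in I}\big\{f^L(X(u_t^n),v_t^n)-\operatorname{mean}_{u\in I}f^L(X(u),v_t^n)\big\}.
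$$
Given $\mathcal H_t$, each of these $u_t^n$ is uniform on $I$, and different intervals use disjoint sets of signs. With (5), this proves the first assertions.

For the variance, put $Y_k=g_k\circ X$, and let $u(a)$ be the scrambled first coordinate of point $a$. The sample average of $f^L$ is
$$
\sum_k\frac1N\sum_a(-1)^{\langle\chi(k),a\rangle}Y_k(u(a)),\qquad k\in\{0,\dots,2^L-1\}^d.
$$
By (10), $j(k)>M-R$ for every non-zero $k$ in this range. Decompose
$$
Y_k=E_{M-R}Y_k+\sum_{j=M-R+1}^MD_jY_k+(1-E_M)Y_k .
$$
The first part contributes only through $k=0$, and gives the exact integral.

The value $D_jY_k(u(a))$ depends only on $a_{1:j}$ and changes sign with $a_j$. Its contribution thus vanishes unless $j(k)=j$. The total contribution of index $j$ is
$$
2^{1-j}\sum_J\epsilon_J\sum_{k:\,j(k)=j}(-1)^{\langle\chi(k),a_J\rangle}c_{k,J}.
$$
Here $J$ has generation $j$, $c_{k,J}$ is the value of $D_jY_k$ on its left half, and $a_J$ is the prefix of length $j-1$ that $\sigma_t$ maps to $J$, padded with zeros.

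Because of the fresh signs $\epsilon_J$, terms with different $J$ are conditionally uncorrelated. Given $\mathcal H_t$, the digits of $a_J$ in positions $M-R+1,\dots,j-1$ are uniform. If $k\ne k'$ and $j(k)=j(k')=j$, then $M-R<j(k\oplus k')<j$, so the cross term of $k$ and $k'$ has mean zero. The variance from index $j=M-r$ is therefore
$$
2^{1-j}\sum_{j(k)=j}\|D_jY_k\|_2^2=\rho_N^2\sum_{r(k)=r}2^{r+1}(S_{t-1,r+1}-S_{t-1,r})(g_k).
$$

Given also the first $M$ generations, the last part is a sum of independent centred terms, one for each interval of length $1/N$. It is thus uncorrelated with the other parts, and its cross terms in $k,k'$ vanish as before. Its variance is
$$
\rho_N^2\sum_kS_{t-1,0}(g_k)=\rho_N^2\int S_{t-1,0}(f^L(\cdot,v))\,dv,
$$
by Parseval's identity. ∎

*Proof of Theorem 2.* By Proposition 1, each fixed dyadic cube eventually has $\widehat{\mathbb Q}^N_{t-1}$-mass bounded away from zero. Hence $\delta_I\to0$ uniformly over intervals whose length tends to zero. By (5),
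$$
\sum_I(\bar\xi_I/\rho_N)^2\le C_L,\qquad\max_I\bar\xi_I/\rho_N\le C_L\max_I\delta_I^{1/d}\to0 .
$$
For fixed $L$, the $g_k$ range over a finite set of functions and $r(k)<R$. Lemma 3 and Proposition 2 thus give
$$
\rho_N^{-2}\operatorname{Var}(\Delta_t(f_t^L)\mid\mathcal H_t)-V_t(f_t^L)\to0\quad\text{in }L^1. \tag{13}
$$
At $t=1$ this difference is zero. Lyapunov's bound for characteristic functions now shows that
$$
\mathbb E\big[e^{\mathrm i\beta\Delta_t(f_t^L)/\rho_N}\mid\mathcal H_t\big]-e^{-\beta^2V_t(f_t^L)/2}\to0\quad\text{in }L^1 .
$$
The earlier errors are $\mathcal H_t$-measurable, and $V_t(f_t^L)$ is $\mathcal M$-measurable. Conditioning successively for $t=T,\dots,1$ gives the stated limit for $\sum_t\Delta_t(f_t^L)$, with variance $\sum_tV_t(f_t^L)$. Let $L\to\infty$, using Lemma 1(1), (12) and Proposition 1.

Finally, $\pi_t$ is independent of $\mathcal F_{t-1}$, so $\mathbb E\Delta_t(f^L)^2=\rho_N^2\,\mathbb EV_t(f^L)$. Letting $L\to\infty$ gives
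$$
\mathbb E\Delta_t(f)^2=\rho_N^2\{\mathbb EV_t(f)+o(1)\}. \tag{14}
$$
The $\Delta_t(f_t)$ are uncorrelated, so the formula for the mean square error follows. ∎

### A.6 The mixture is non-trivial: Proof of Theorem 3

**Lemma 4.** *Let $g$ be smooth and non-constant, and let $t\ge0$. There are $c$ and $r_0$ such that, for each $r\ge r_0$ and all large $N$, $\bar S_{t,r}(g)\ge c2^{2r/d}$ almost surely.*

*Proof.* Choose a dyadic cube $U$ on which some partial derivative of $g$ is bounded away from zero. Every dyadic cube $A\subset U$ of side $l$ then contains two subcubes $A',A''$, each of volume a fixed fraction of $|A|$, between which $g$ differs by at least $cl$.

Tile $U$ by equal dyadic cubes $A$, between $4N2^{-r}$ and $2^{d+2}N2^{-r}$ in number. Call $A$ *full* if $A'$ and $A''$ each contain at least $c2^r$ particles. Take $c$ small and $r\ge r_0$. If $t\ge1$, each $A$ is full with probability at least $1/2$, by (4). If $t=0$, every $A$ is full, because $F_0(A')$ and $F_0(A'')$ contain dyadic cubes of comparable volume.

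At most $N2^{-r}$ cubes are split between strata. So at least $N2^{-r}$ are full and unsplit, in mean if $t\ge1$ and surely if $t=0$. On the $u$-interval of such a cube, $E_{M-r}(g\circ X_t)$ is constant. The cube therefore contributes at least $c2^rN^{-1}l^2$ to $\|(1-E_{M-r})(g\circ X_t)\|_2^2$. Since $l^2\asymp(2^r/N)^{2/d}$, the claim follows. ∎

Fix $t$ as in (H4) and write $f=f_t$. We argue conditionally on $\mathcal F_0$, with constants that do not depend on it.

**Lemma 5.** *There are a non-empty set $\mathcal I\subset1{:}d$, integers $\lambda_0>q\geq1$ and a constant $c>0$ with the following property. Let $\lambda=(\lambda_i)_{i\in\mathcal I}$ have all entries at least $\lambda_0$. For all large $N$, there is a frequency $k$ with support $\mathcal I$ and level $\kappa$ such that $\lambda_i-q\le\kappa_i\le\lambda_i$ and*
$$
B_{r(k)}(g_k)\ge c\,2^{-(1-2/d)|\lambda|}\quad\text{on }\bigcap_{i\in\mathcal I}\Omega_i .
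$$
*Here $\Omega_i$ is the event that the signs of generation $\kappa_i$ in coordinate $i$ take prescribed values, which depend only on the earlier generations of that coordinate.*

*Proof.* By (H4), some Walsh coefficient of $f(x,\cdot)$ of non-zero frequency depends on $x$. Let $\mathcal I$ be the support of that frequency, and let $\partial_{\mathcal I}$ be the mixed derivative in $(v_i)_{i\in\mathcal I}$. Integration by parts shows that $\int\partial_{\mathcal I}f\,\prod_{i\notin\mathcal I}dv_i$ depends on $x$. Hence there are integers $n_i\ge0$ such that
$$
g^*(x)=\int\partial_{\mathcal I}f(x,v)\prod_{i\in\mathcal I}\mathrm{wal}_{n_i}(v_i)\,dv
$$
is not constant.

Let $k$ have support $\mathcal I$, with every $\kappa_i$, $i\in\mathcal I$, large. Define $\Omega_i$ by requiring $\epsilon^i_J\tilde\epsilon^i_J=-\mathrm{wal}_{n_i}(J)$ for all $J$ of generation $\kappa_i$. On $\bigcap_i\Omega_i$, (11) is a Riemann sum, and
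$$
2^{|\kappa|+|\mathcal I|}g_k\to g^*\quad\text{in }C^1\text{ as }\min_{i\in\mathcal I}\kappa_i\to\infty. \tag{15}
$$

It remains to choose $k$. Call $r$ *good* if $B_r(g^*)\ge c_12^{(1+2/d)r}$. By Lemma 4 and (6), $\bar S_{t-1,r}(g^*)\asymp2^{2r/d}$. Summing increments shows that, for suitable $c_1$ and $q_0$, any $q_0$ consecutive integers above $r_0$ include a good one once $N$ is large.

The frequencies supported in $\mathcal I$ with level at most $\lambda$ form a space of dimension $|\lambda|$. By (10), their values of $r$ miss only $\tau$ of the integers in $[0,|\lambda|+\tau)$. One of them therefore has a good value $r(k)\ge|\lambda|-(\tau+1)q_0$. By (10) again, $|k|\ge|\lambda|-q$ with $q=(\tau+1)q_0+\tau$. This gives the bounds on $\kappa$.

Finally, $B_r^{1/2}$ is a seminorm. For $\lambda_0$ large, (6) and (15) give $B_{r(k)}(g_k)\ge c4^{-|\lambda|}2^{(1+2/d)|\lambda|}$. ∎

*The variance stays away from zero.* Apply Lemma 5 with all $\lambda_i=l$. By the triangle inequality, some coefficient in (11) satisfies $B_{r(k)}(c_{\mathbf J})\ge c_l>0$, with $c_l$ independent of $N$. This coefficient is a signed average of $g_k$ over the $2^{|\mathcal I|}$ values of $(\epsilon^i_{J_i})_{i\in\mathcal I}$. So, given all other signs, $B_{r(k)}(g_k)\ge c_l$ with probability at least $2^{-d}$.

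Take $l=\lambda_0+j(q+1)$ for $j=1,\dots,n$. Each trial uses signs of later generations than all those that determine the preceding trials. Hence
$$
\limsup_N\mathbb P\big(V^N<\min_lc_l\big)\le(1-2^{-d})^n. \tag{16}
$$

*The variance stays random.* Fix $i\in\mathcal I$. Apply Lemma 5 with $\lambda_i=l$ and the other entries equal to $\lambda_0$, and put $j=\kappa_i$. Let $\mathcal A_j$ be generated by $\mathcal F_0$ and all signs of $\pi_1,\dots,\pi_T$, except those of generation greater than $j$ in coordinate $i$ of $\pi_t$. Let $U$ be the sum of the terms of (3) whose frequency has $i$th level equal to $j$.

Terms with a smaller $i$th level are $\mathcal A_{j-1}$-measurable. For a term with a larger $i$th level, average over the signs of that generation in coordinate $i$. By (11), the result no longer depends on any sign of coordinate $i$. Thus
$$
\mathbb E[V^N\mid\mathcal A_j]-\mathbb E[V^N\mid\mathcal A_{j-1}]=U-\mathbb E[U\mid\mathcal A_{j-1}].
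$$

The event $\Omega'=\bigcap_{i'\ne i}\Omega_{i'}$ belongs to $\mathcal A_{j-1}$ and has probability at least $p_1=2^{-d2^{\lambda_0}}$. The event $\Omega_i$ is independent of $\mathcal A_{j-1}$ and has probability $p_2\ge2^{-2^l}$. Integrate the last display over $\Omega'\cap\Omega_i$ and use Lemmas 2 and 5. For every constant $a$,
$$
2\,\mathbb E|V^N-a|\ge\mathbb E\big|U-\mathbb E[U\mid\mathcal A_{j-1}]\big|\ge p_2\big\{c\,p_12^{-(1-2/d)l}-C2^{-(2-2/d)l}\big\}. \tag{17}
$$
For a large fixed $l$, the right side is bounded below by a positive constant.

*Conclusion.* Pass to a subsequence along which $V^N\Rightarrow V$. Theorem 2 gives the joint limit. We have $V>0$ by (16), and $V$ is not constant by (17) and uniform integrability. By uniqueness of Laplace transforms, $\mathbb Ee^{-\beta^2V/2}$ is then not a Gaussian characteristic function. The convergence of types theorem excludes every other normalisation. ∎

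### A.7 Variance estimation: Proof of Theorem 4

Given $\mathcal F_{t-1}$, $\pi_t$ and the first $\lfloor M/2\rfloor$ generations of $\sigma_t$, the sums over different $J$ are independent, and the sums with $\check u$ are independent copies. So $\Lambda_t(f)^2$ is unbiased for the conditional variance of $\Delta_t(f)$. For bounded $f$, this gives
$$
\mathbb E\Lambda_t(f)^2\le\mathbb E\Delta_t(f)^2. \tag{18}
$$

For large $N$,
$$
\Lambda_t(f^L)^2=\tfrac12\sum_J\Big(\sum_{I\subset J}(\xi_I-\check\xi_I)\Big)^2,
$$
where $\check\xi_I$ is the variable of Lemma 3 for the redrawn scramble. Condition on $\mathcal H_t$ and on the first $M-R$ generations of the redrawn scramble. By Lemma 3, the conditional mean of $\Lambda_t(f^L)^2$ is $\operatorname{Var}(\Delta_t(f^L)\mid\mathcal H_t)$. By the fourth moment bound for independent sums and (5), its conditional variance is at most
$$
C\sum_J\Big(\sum_{I\subset J}\bar\xi_I^2\Big)^2\le C_L\,\rho_N^4\max_J\delta_J^{2/d}=o(\rho_N^4).
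$$
Now $\Lambda_t$ is a seminorm. Combining this bound with (12), (13), (18) and Lemma 1(1) gives $\Lambda_t(f_t)^2/\rho_N^2-V_t(f_t)\to0$ in probability.

By Proposition 1, $\nu_s\to\mathbb Q_s$ weakly in probability, $Z_s^N\to Z_s$ and $\theta^N\to\theta$. The integrands in (2) are smooth and the denominators are bounded below, so $\|\hat f_t-f_t\|_{C^p}\to0$ in probability. By (18) and Lemma 1(3),
$$
\Lambda_t(\hat f_t-f_t)\le\|\hat f_t-f_t\|_{C^p}\sup_{\|f\|_{C^p}\le1}\Lambda_t(f)=o_P(\rho_N).
$$
This proves the first assertion. The second follows from the joint convergence in Theorem 3, since $V>0$. ∎

### A.8 Long horizons: Proof of Theorem 5

*Uniformity in time.* We have $\alpha_{t-1}(x)=\int\tilde G_t(x,y)\alpha_t(y)\mathbb Q_t(dy)$, and $\alpha_t\mathbb Q_t$ is a probability measure. So the $\alpha_t$ are bounded below, and bounded in every $C^q$ norm, uniformly in $t$ and $T$. The $f_t$ are then uniformly bounded in every $C^q$ norm. By compactness of $\mathcal K$, the constants in Lemmas 1–5 and the remainder in (14) are uniform in $t$.

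Next, $\sup_t\|e_t\|_*\to0$ uniformly over the scrambles. To see this, fix $n$. By (7) and Lemma 1(2), $\widehat{\mathbb Q}_t^N$ is within $C_nN^{-1/(2d)}$ of the exact filter started from $\widehat{\mathbb Q}^N_{t-n}$. Since $c\le m_tG_t\le C$, two exact filters run for $n$ steps differ by at most $C\gamma^n$ in total variation, with $\gamma<1$, whatever their initial laws (Le Gland and Oudjane, 2004). Times $t<n$ are covered by Proposition 1. Let $N\to\infty$ and then $n\to\infty$.

Proposition 2 also holds uniformly in $t\ge1$. Given any sequence $t_N$, pass to a subsequence along which $(m_{t_N},G_{t_N})\to(m,G)\in\mathcal K$ and $\mathbb Q_{t_N-1}\to\mathbb Q$ weakly. The limit $\mathbb Q$ has a density bounded above and below. Then $\widehat{\mathbb Q}^N_{t_N-1}\to\mathbb Q$, $\ell_{t_N}\to1$, and $F_{t_N}$ and $w_{t_N}$ converge uniformly. Sections A.3 and A.4 use only these convergences, the uniform bounds, and (H2)–(H3) for the limit. They therefore apply along the subsequence.

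By Lemma 3, $\rho_N^{-2}\mathbb E[\Delta_t(f_t^L)^2\mid\mathcal F_{t-1}]$ is a linear combination of at most $C_L$ terms $S_{t-1,r}(g)$. Its coefficients and functions are deterministic and uniformly bounded, the latter in $C^1$, and $r\le R$. With Lemma 1(1), this gives
$$
\sup_{2\le t\le T}\mathbb E\big|\mathbb E[\Delta_t(f_t)^2\mid\mathcal F_{t-1}]-\mathbb E\Delta_t(f_t)^2\big|=o(\rho_N^2). \tag{19}
$$

*Part 1.* The bound on $\Sigma_N^2$ follows from Lemma 1(1). Taking $\psi=\alpha_t$ in (7) gives
$$
\frac{Z_T^N}{Z_T}=\prod_{t=0}^T(1+\zeta_t),\qquad\zeta_t=\frac{\Delta_t(f_t)}{\widehat{\mathbb Q}^N_{t-1}(\alpha_{t-1})},
$$
where the denominator is one at $t=0$. The $\zeta_t$ are martingale differences bounded by $CN^{-1/(2d)}$, and their denominators tend to one uniformly.

By (19) and $T\rho_N^2=O(1)$, their predictable quadratic variation is $\Sigma_N^2+o_P(1)$. The same holds for $\sum_t\zeta_t^2$, because $\sum_t\mathbb E\zeta_t^4\to0$. Hence
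$$
\log(Z_T^N/Z_T)=\sum_t\zeta_t-\Sigma_N^2/2+o_P(1).
$$
Apply the martingale CLT along subsequences on which $\Sigma_N$ converges.

*Part 2.* Consider the closure in $C^\infty$ of the set of consecutive pairs $(f_{t-1},f_t)$, over all $2\le t\le T$ and all horizons. It is compact. Each of its elements $(f,f')$ satisfies
$$
f=c_0\,(G\alpha)\circ\Gamma,\qquad\alpha(x)=\int f'(x,v)\,dv>0,
$$
for some $c_0>0$ and $(m,G)\in\mathcal K$. Neither $f(x,0)$ nor $f'(x,0)$ depends on $x$.

If both $f$ and $f'$ were additive, neither would depend on $x$. Then $\alpha$ would be constant and $G\circ\Gamma$ would not depend on $x$, contrary to assumption. So one of the two functions is not additive. By (14) and Lemma 5, applied to that function,
$$
\liminf_N\ \inf_{t\ge2}\ \rho_N^{-2}\big\{\mathbb E\Delta_{t-1}(f)^2+\mathbb E\Delta_t(f')^2\big\}>0 .
$$
By Lemma 1(1), the maps $f\mapsto\rho_N^{-1}\{\mathbb E\Delta_t(f)^2\}^{1/2}$ are uniformly Lipschitz on $C^{d+1}$. The lower bound is therefore uniform over the compact set of pairs. Summing over disjoint consecutive pairs gives $\Sigma_N^2\ge cT\rho_N^2$. ∎
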